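# Unknown shift interventions undo selection bias in causal cyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear causal models with feedback and hidden variables when every available sample is biased by selection. A unit is recorded with a positive probability that is an arbitrary unknown function of all its variables. The errors have an arbitrary joint density. One environment is observational, and the others carry Gaussian shift interventions of unknown strength. We show that $O(p^2)$ generic environments with bounded variance ratios identify the connectivity matrix of $p$ variables if and only if no node is both Gaussian and confounded, in a sense made precise below. The selection function and the unbiased distributions are also identified if and only if no node is Gaussian. For all bounded errors, a large class of non-smooth errors, and independent normal errors, four environments identify the connectivity matrix in every dimension. Three environments, which suffice without selection, do not suffice in general.

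## 1 Introduction

Feedback, hidden variables and selection bias are three classical obstacles to causal discovery. Rothenhäusler, Heinze, Peters and Meinshausen [1] showed that the first two can be overcome by interventions about which almost nothing is known. In environment $j$, their variables $x_j\in\mathbb R^p$ solve

$$x_j=Bx_j+c_j+e_j. \tag{1}$$

The connectivity matrix $B$ and the law of the error $e_j$ are shared by all environments. Hidden variables make the components of $e_j$ dependent, while the unobserved shift $c_j$ has uncorrelated components. Feedback is limited by the condition $CP(B)<1$, where the cycle-product $CP(B)$ is the largest absolute product of coefficients along a directed cycle. The error covariance cancels from differences of covariance matrices. Their method backShift diagonalizes these differences jointly and recovers $B$ from three generic environments.

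This cancellation requires that the recorded units represent their environment. Often they do not: cells in flow cytometry are gated, and perturbed cells must survive and pass quality control. If a unit in state $x$ is recorded with probability $s(x)$, and $\pi_j$ is the density of $x_j$, then the data have density

$$q_j(x)=\frac{s(x)\,\pi_j(x)}{\int s\,\pi_j}. \tag{2}$$

Among the recorded units, shifts and errors are dependent. Section 4 gives an example in which the joint diagonalization is exact and yet produces an edge that does not exist.

We ask what $B$ can be learned from (2) when $s$ and the error density are both unrestricted and no unbiased sample is available. For Gaussian shifts we give a complete answer. The interventions that remove confounding also remove selection bias, with a single exception that involves Gaussian confounding.

Linear cyclic models with hidden variables have also been identified from surgical interventions [2] and from heteroskedasticity [3]. Later work covers changing confounders, nonlinear mechanisms and other changes of the noise [4, 5, 6], without selection of the form (2). Constraint-based methods do allow selection [7], also together with cycles [8]. Luo et al. [9] treat selection after interventions with known targets in acyclic graphs. These methods return equivalence classes and rely on conditional independences, of which our model need not have any. Dependent mechanism shifts can be used to detect selection [10]. A graph alone does not allow the unbiased distribution to be recovered when selection depends on the variables themselves [11]. Functional restrictions do help for two unconfounded variables with selection on the effect [12].

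The closest mathematical precedent that we know is the meta-study theorem of Andrews and Kasy [13]. They identify a publication probability and an arbitrary distribution of effects from Gaussian convolutions of that distribution. Their problem is one-dimensional, selection acts on the $z$-statistic, and the variances are observed and range over a continuum. Here there are finitely many environments. The covariance matrices of the convolutions are unknown, and they carry the causal parameter. To our knowledge, our results are the first to point-identify a causal model under feedback, unrestricted confounding and unrestricted selection together.

Section 2 reduces the removal of selection bias to an eigenvalue problem. Section 3 gives necessary and sufficient conditions for identifiability, and Section 4 contains examples. The proofs are in the Appendix.

## 2 Method

### 2.1 Notation

The environments are $j=0,1,\dots,m$. We write $\varphi_V$ for the density of $N(0,V)$, $\delta_k$ for the $k$-th unit vector and $\mathbf 1$ for the vector of ones. The Fourier transform is $\hat g(\xi)=\int e^{i\xi^Ty}g(y)\,dy$. The sign $\propto$ means equality up to a positive constant factor. A matrix is *monomial* if it is the product of a permutation matrix and an invertible diagonal matrix.

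### 2.2 Assumptions

**(A)** The matrix $I-B$ is invertible, $B$ has zero diagonal, and $CP(B)<1$.

**(B)** The error $e_j$ is independent of $c_j$ and has the same Lebesgue density $f$ in all environments.

**(C)** We have $c_0=0$. For $j\ge1$, $c_j\sim N(0,D_j)$, where $D_j=\operatorname{diag}(t_j)$ and $t_j\in(0,\infty)^p$ is unknown.

**(D)** The data follow (2) for one unknown measurable function $s:\mathbb R^p\to(0,1]$.

We assume no moments or smoothness of $f$. The function $s$ need not be continuous or bounded away from zero, and the fraction of discarded units is not observed. Additional selection on the errors before the intervention is absorbed into $f$. Assumption (C) is stronger than its counterpart in [1], although the shifts simulated there are of this Gaussian form.

One of our two theorems also uses a fixed number $\kappa>1$ and the following bound.

**(E)** $t_{jk}<\kappa\,t_{1k}$ for all $j\ge 2$ and all $k$.

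Two models are *equivalent* if they give the same $q_0,\dots,q_m$ almost everywhere. A quantity is *identifiable* in a class of models if it takes the same value in all equivalent models of that class.

### 2.3 Population method

Let $A=(I-B)^{-1}$ and $V_j=AD_jA^T$. Then $\pi_j=\pi_0*\varphi_{V_j}$. The selection function cancels from the observable ratio $\ell=q_0/q_1$. Hence $\pi_0$ solves

$$\pi\;\propto\;\ell\cdot(\pi*\varphi_V) \tag{3}$$

for $V=V_1$. In other words, the unbiased density is a nonnegative eigenfunction of a positive operator.

**Proposition 1.** *For every measurable $\ell\ge0$ and every positive definite $V$, at most one probability density solves (3).*

Uniqueness of positive eigenfunctions is a familiar identification device [14]. Here it reduces two unknown functions, $f$ and $s$, to one unknown matrix. The difficulty is that wrong matrices $V$ can also yield solutions, and the remaining environments have to exclude them.

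> **Algorithm 1.** Input: $q_0,\dots,q_m$.
>
> 1. For each $V$, let $\pi^V$ solve (3), if a solution exists. Put $s^V=q_1/(\pi^V*\varphi_V)$.
> 2. Find an invertible $\tilde A$ and positive vectors $\tilde t_j$ obeying (E) such that the matrices $\tilde V_j=\tilde A\operatorname{diag}(\tilde t_j)\tilde A^T$ satisfy $q_j\propto s^{\tilde V_1}\cdot(\pi^{\tilde V_1}*\varphi_{\tilde V_j})$ for all $j\ge2$.
> 3. Permute and scale the rows of $\tilde A^{-1}$ as in [1], to obtain $I-\tilde B$ with $\tilde B$ satisfying (A).
>
> Output: $\tilde B$, $s^{\tilde V_1}$ and $\pi^{\tilde V_1}$.

Our uniqueness proofs never use an upper bound on the selection function. They therefore apply to every solution of Step 2.

### 2.4 Finite-sample estimate of the connectivity matrix

Consider a class of models satisfying (A)–(D) in which $(B,t_1,\dots,t_m)$ ranges over a compact set and $f$ over a compact subset of $L^1$. Let $s$ range over all functions whose acceptance rates $\int s\pi_j$ are at least a fixed positive number. Given i.i.d. samples from each $q_j$, minimize over this class the largest Kolmogorov distance between fitted and empirical distribution functions, up to a tolerance tending to zero. Call the resulting matrix $\hat B$.

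**Proposition 2.** *If the true model belongs to this class and $B$ is identifiable in it, then $\hat B\to B$ almost surely as all sample sizes grow.*

We make no claim about rates or computational cost.

## 3 Identifiability

From now on, $e$ is a random vector with density $f$, and $e_k$ is its $k$-th component.

- Node $k$ is **confounded** if $e_k$ is not independent of $(e_l)_{l\ne k}$.
- Node $k$ is **Gaussian** if $e_k$ is normal and $e-\beta e_k$ is independent of $e_k$ for some $\beta\in\mathbb R^p$.

In particular, a node whose error is not normally distributed is not Gaussian.

**Theorem 1.** *Fix $\kappa>1$, an integer $m>2\kappa p^2+1$, any density $f$ and any $t_1$. There is a Lebesgue null set of vectors $(t_2,\dots,t_m)$ outside which the following holds for every $B$ and every $s$, in the class of models satisfying (A)–(E).*

*(i) The matrix $B$ is identifiable if and only if no node is both Gaussian and confounded.*

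*(ii) The whole model, that is $B$, $f$, all $t_j$, and $s$ up to a constant factor, is identifiable if and only if no node is Gaussian.*

*The "only if" statements hold for any number of environments and all variances.*

Only the true intervention variances need to be generic, as in Corollary 2 of [1]. The error density is arbitrary, and $s$ may be chosen by an adversary who knows the variances. Competing models need not be generic or non-Gaussian.

The proof, in Appendix B, has two parts. A counting argument shows that a competing model which fits enough generic environments fits an open set of them. For such a model, complex analysis shows that the ratio of the two selection functions is the exponential of a quadratic. We then show that this quadratic involves only Gaussian nodes.

**Corollary 1.** *In the setting of Theorem 1, let $e=\varepsilon+\zeta$. Here $\varepsilon$ has independent components with densities and is independent of the effect $\zeta$ of the hidden variables.*

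*(i) If no $\varepsilon_k$ is normal, the whole model is identifiable for every law of $\zeta$.*

*(ii) If $\zeta$ is a linear function of finitely many independent, non-constant, non-normal variables, then $B$ is identifiable for every law of $\varepsilon$.*

Both parts follow from Cramér's theorem that independent summands of a normal variable are normal or constant. In (i), no $e_k$ is normal. In (ii), a normal $e_k$ receives no hidden variable and is therefore unconfounded.

For large classes of errors, the number of environments does not grow with $p$. Call $f$ **rough** if there is $\chi\in C_c^\infty(\mathbb R^p)$ with the following property: for every open ball $U$ there is $d$ such that

$$\sup_{\xi\in RU}|\widehat{\chi f}(\xi)|\ge R^{-d}\qquad\text{for all large }R.$$

This is a local form of the ordinary smoothness condition in deconvolution. It is preserved when $f$ is multiplied by a smooth positive function. Put $\eta_{jk}=1/t_{jk}-1/t_{1k}$.

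**Theorem 2.** *Consider the class of all models satisfying (A)–(D).*

*(i) Let $m\ge3$ and suppose that*

$$\eta_{2k}\eta_{3l}\ne\eta_{2l}\eta_{3k}\qquad\text{for all }k\ne l. \tag{4}$$

*If $e$ is bounded, or $f$ is rough, or $e$ has independent normal components, then $B$ is identifiable.*

*(ii) If $m=2$, $p\ge2$ and $e\sim N(0,I)$, then $B$ is never identifiable.*

Condition (4) is the condition of [1] with inverse variances in place of variances, and it holds for almost all variances. The restriction on the errors concerns only the true model. By (ii), the four environments in (i) cannot be reduced to three.

**Remark.** For rough $f$, part (i) remains true if the shifts have unknown means. It also remains true if $s$ may vanish, provided that $s>0$ on a neighbourhood of the support of $\chi$. This covers hard gating.

## 4 Examples

**A spurious edge.** Let $p=2$ and $B=0$. Let $e$ be centred normal with unit variances and correlation $\rho\neq 0$, and let $s(x)=\exp(-x_1^2/2)$. The calculation in Appendix B.3, with $\lambda=-1$, shows that the recorded data exactly follow model (1) without selection and with an edge $1\to2$ of weight $-\rho$. This holds in any number of environments, so no diagnostic can reveal the error. By Theorem 1, such an undetectable error requires a Gaussian confounded node.

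**Laplace errors and hidden variables.** Let $e=\sum_a\gamma_aW_a$ for finitely many independent standard Laplace variables $W_a$ and nonzero vectors $\gamma_a$ that span $\mathbb R^p$. Then $\hat f(\xi)=\prod_a(1+(\gamma_a^T\xi)^2)^{-1}$. If no $\gamma_a^T\xi$ vanishes, the ratio $\hat f(R\xi-y)/\hat f(R\xi)$ tends to one and is bounded by a polynomial in $y$. Dominated convergence gives $\widehat{\chi f}(R\xi)/\hat f(R\xi)\to\chi(0)$, so $f$ is rough. Four generic environments thus identify $B$, for any number of observed and hidden variables and any selection function.

## 5 Conclusion

Gaussian shifts of unknown strength identify linear causal models under feedback, arbitrary confounding and arbitrary selection. Gaussian confounded nodes are the only obstruction. Without Gaussian nodes, the biased samples also determine the unbiased populations.

We do not know whether a number of environments independent of $p$ suffices for every error density, and we do not claim that the bound in Theorem 1 is optimal. Non-Gaussian shifts and efficient estimation also remain open.

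# Appendix

## A Comparing two models

### A.1 A stability inequality and the proof of Proposition 1

Without tail conditions, the operator in (3) need not be compact. We therefore replace spectral perturbation theory by an inequality. The symmetrization in its proof is the usual ground state representation, see for example [15].

**Lemma 1.** *Let $g,g'$ be probability densities and let $\varphi,\varphi'$ be even, positive, bounded probability densities. Suppose that $g'=wg$ and $g'*\varphi'=a\,w\,(g*\varphi)$ for a positive function $w$ and a constant $a>0$. Put*

$$Z=\int g\,(g*\varphi),\qquad Z'=\int g'\,(g'*\varphi'),\qquad \epsilon=\sup|\varphi-\varphi'|.$$

*If $\epsilon\le Z'/2$, then*

$$\mathcal E:=\iint g(x)g(y)\varphi'(x-y)\frac{(w(x)-w(y))^2}{2w(x)w(y)}\,dx\,dy\;\le\;\epsilon\,(1+2Z/Z').$$

*Proof.* Multiply the convolution identity by $g/w$ and integrate. This gives

$$\iint g(x)g(y)\varphi'(x-y)\frac{w(y)}{w(x)}\,dx\,dy=aZ.$$

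After symmetrizing in $x$ and $y$, the left side equals $\mathcal E+\int g\,(g*\varphi')$. Hence $\mathcal E\le(a-1)Z+\epsilon$. Exchanging primed and unprimed quantities gives $0\le(a^{-1}-1)Z'+\epsilon$, so $a\le1+2\epsilon/Z'$. ∎

For Proposition 1, suppose that $g=\lambda\ell\,(g*\varphi_V)$ and $g'=\lambda'\ell\,(g'*\varphi_V)$. Apply the lemma with $w=\lambda'(g'*\varphi_V)/(\lambda\,g*\varphi_V)$ and $\epsilon=0$. Then $w$ is constant $g$-almost everywhere, so $g'=g$. ∎

### A.2 Reduction to the coordinates of the true model

We work with $z=(I-B)x$. Write $D_t=\operatorname{diag}(t)$ and $r_t=f*\varphi_{D_t}$. For a second model, marked by tildes, put

$$M=(I-B)(I-\tilde B)^{-1},\qquad C_j=M\tilde D_jM^T,$$

and let $g$ be the density of $M\tilde e$.

**Lemma 2.** *If the two models are equivalent, there is a positive real analytic function $h$ such that*

$$g=hf\ \text{ a.e.},\qquad g*\varphi_{C_j}\propto h\,r_{t_j}\quad(j\ge1), \tag{5}$$

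*and $\tilde s(x)\propto s(x)/h((I-B)x)$ a.e. If $M$ is monomial, then $M=I$ and $\tilde B=B$.*

*Proof.* By (2), the relations (5) hold almost everywhere with $h$ a constant multiple of $s/\tilde s$, viewed as a function of $z$. Gaussian convolutions are positive and analytic. The case $j=1$ therefore provides a positive analytic version of $h$. With this version, the relations for $j\ge1$ hold everywhere by continuity.

The last claim is the cycle argument of [1]. Let row $\sigma(k)$ of $I-\tilde B$ be a multiple of row $k$ of $I-B$. Both diagonals consist of ones, so $(I-\tilde B)_{\sigma(k),k}(I-B)_{k,\sigma(k)}=1$. Multiplying along a nontrivial cycle of $\sigma$ would give $CP(\tilde B)\,CP(B)\ge1$. So $\sigma$ is the identity and all the multiples equal one. ∎

We also need the reverse construction.

**Lemma 3.** *Let $h\ge1$, and let $g\propto hf$ be a probability density with $g*\varphi_{M\operatorname{diag}(\tau_j)M^T}\propto h\,r_{t_j}$ for $j\ge1$. If $(M,\tau_1,\dots,\tau_m)$ is close enough to $(I,t_1,\dots,t_m)$, there is an equivalent model with $\tilde s(x)=s(x)/h((I-B)x)$. It satisfies (A)–(D), and also (E) if the true model does. If $M$ is not diagonal, then $\tilde B\ne B$.*

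*Proof.* Choose a diagonal $\Lambda$ such that $I-\tilde B=\Lambda M^{-1}(I-B)$ has unit diagonal. Let the error law be the image of $g$ under $\Lambda M^{-1}$, and let $\tilde D_j=\Lambda^2\operatorname{diag}(\tau_j)$. The two models are equivalent by construction, and $0<\tilde s\le s$. Invertibility and the strict inequalities in (A) and (E) persist by continuity. Finally, $\tilde B=B$ implies $M=\Lambda$. ∎

## B Identifiability: proof of Theorem 1

Fix $f$ and $t_1$. Let $\Theta$ be the set of invertible matrices $N$ for which there is a positive continuous function $h_N$ such that $g_N=h_Nf$ is a probability density and

$$g_N*\varphi_{NN^T}\propto h_N\,r_{t_1}.$$

By Proposition 1 with $\ell=f/r_{t_1}$, the matrix $N$ determines $g_N$, and hence $h_N$. Let $\Omega=(0,\infty)^p\times(0,\kappa)^p$ and define

$$\rho_{N,u}=g_N*\varphi_{N\operatorname{diag}(u)N^T},\qquad \mathcal M_N=\{(t,u)\in\Omega:\ \rho_{N,u}\propto h_N\,r_t\}.$$

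Thus $(t,u)\in\mathcal M_N$ means that the competitor $N$ reproduces the environment with variances $t$. On $\mathcal M_N$, each of $t$ and $u$ determines the other. Indeed, each of the probability densities $r_t$ and $\rho_{N,u}$ determines the other, and their Fourier transforms near zero determine $t$ and $u$.

Call $N$ **persistent** if $\mathcal M_N$ contains the graph of a smooth diffeomorphism $t\mapsto u(t)$ between nonempty open sets.

### B.1 Finitely many environments exclude all other competitors

**Lemma 4.** *Let $m-1>2\kappa p^2$. Let $\mathcal N$ be the set of $(t_2,\dots,t_m)$ for which there are a non-persistent $N\in\Theta$ and vectors $u_j$ with $(t_j,u_j)\in\mathcal M_N$ for all $j\geq 2$. Then $\mathcal N$ is a Lebesgue null set.*

Counting parameters against generic experiments is classical for analytic families [16]. We do not know that our family is analytic in $N$, so we first establish Hölder continuity. Step 2 adapts a device of Wilkie [17].

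*Proof.* **Step 1: Hölder continuity.** Fix a closed ball $B_0$ with $\int_{B_0}f>0$. Let $\Theta_n$ consist of the $N\in\Theta$ with $\|N\|,\|N^{-1}\|\le n$ and $1/n\le h_N\le n$ on $B_0$. These sets increase to $\Theta$.

Take $N,N'\in\Theta_n$ with $\Delta=\|N-N'\|$ small. We apply Lemma 1 to $g=g_N$, $g'=g_{N'}$, $\varphi=\varphi_{NN^T}$, $\varphi'=\varphi_{N'N'^T}$ and $w=h_{N'}/h_N$. Implied constants below do not depend on $N$ or $N'$.

We have $\epsilon\lesssim\Delta$. The masses of $B_0$ under $g$ and $g'$ are bounded below, so $Z$ and $Z'$ are bounded above and below. Thus $\mathcal E\lesssim\Delta$. It follows that there is $x_0\in B_0$, with $w_0=w(x_0)\in[n^{-2},n^2]$, such that

$$\int g(y)\varphi'(x_0-y)\frac{(w(y)-w_0)^2}{w(y)}\,dy\lesssim\Delta .$$

Since $gw$ is a probability density and $\varphi'$ is bounded, the Cauchy–Schwarz inequality gives

$$\int\varphi'(x_0-y)\,|g'(y)-w_0g(y)|\,dy\lesssim\Delta^{1/2}. \tag{6}$$

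Fix $z$, a multi-index $\alpha$ and a compact set of $u\in(0,\kappa)^p$. On this set, every $1/u_k$ exceeds $1/\kappa$ by a fixed amount. Therefore

$$|\partial_u^\alpha\varphi_{N'\operatorname{diag}(u)N'^T}(z-y)|\lesssim\varphi'(x_0-y)^{1/\kappa}\qquad\text{for all }y.$$

Replacing $N'$ by $N$ changes this derivative by $O(\Delta)$, uniformly in $y$. Hölder's inequality, (6) and $\int|g'-w_0g|\le1+n^2$ now yield

$$|\partial_u^\alpha(\rho_{N',u}-w_0\rho_{N,u})(z)|\lesssim\Delta^{1/(2\kappa)}. \tag{7}$$

Moreover, $\rho_{N,u}(z)$ is bounded below, and each of its $u$-derivatives is bounded.

For $z\in\mathbb Q^p$ define

$$F_z(N;t,u)=\log\frac{\rho_{N,u}(z)}{\rho_{N,u}(0)}-\log\frac{\rho_{N,\mathbf 1}(z)}{\rho_{N,\mathbf 1}(0)}-\log\frac{r_t(z)}{r_t(0)}+\log\frac{r_{t_1}(z)}{r_{t_1}(0)} .$$

Since $h_N\propto\rho_{N,\mathbf 1}/r_{t_1}$, the set $\mathcal M_N$ is the common zero set of the functions $F_z(N;\cdot)$. Let $\mathcal F$ be the countable ring generated by the $F_z$ and all their partial derivatives in $\omega=(t,u)$. Its members are real analytic in $\omega$. For $N\in\Theta_n$ and $\omega$ in a compact subset of $\Omega$, they are bounded. The factor $w_0$ cancels in the ratios, so by (7) they are also uniformly Hölder in $N$ with exponent $1/(2\kappa)$.

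**Step 2: independent equations.** Let $N$ be non-persistent and $\omega_0\in\mathcal M_N$. We claim that there are $p+1$ members of $\mathcal F$ that vanish at $(N;\omega_0)$ and have linearly independent $\omega$-gradients there.

Let $G_1,\dots,G_d$ be a largest family with these two properties, and suppose that $d\le p$. Near $\omega_0$, their common zeros form a connected analytic manifold $X$ of dimension $2p-d$. Choose $d$ coordinates in which their Jacobian is nonsingular. For each remaining coordinate $\omega_i$, let $V_iG$ be the Jacobian determinant of $(G_1,\dots,G_d,G)$ in the chosen coordinates and $\omega_i$. The vector fields $V_i$ map $\mathcal F$ into itself and annihilate $G_1,\dots,G_d$. They span the tangent spaces of $X$ near $\omega_0$.

Suppose that some $F_z$ does not vanish identically on $X$. By analyticity, there is a shortest sequence with $V_{i_1}\cdots V_{i_l}F_z(\omega_0)\ne0$, and $l\ge1$. Then $V_{i_2}\cdots V_{i_l}F_z$ lies in $\mathcal F$ and vanishes at $\omega_0$. Its gradient is independent of those of $G_1,\dots,G_d$, which contradicts maximality.

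Hence $X\subset\mathcal M_N$, and the projections of $X$ onto $t$ and onto $u$ are injective. By the constant rank theorem, each is an immersion on a dense open subset of $X$. So $\dim X=p$, and at some point both projections are local diffeomorphisms. Then $N$ is persistent, a contradiction.

**Step 3: covering.** Let $G\in\mathcal F^{p+1}$ be given by Step 2. Split the coordinates as $\omega=(a,b)\in\mathbb R^{p+1}\times\mathbb R^{p-1}$ so that $\partial_aG$ is invertible at $(N;\omega_0)$. There are a compact rational box $U\subset\Omega$ containing $\omega_0$ and an integer $n$ such that $N\in\Theta_n$ and

$$|a-a'|\le n\,|G(N;a,b)-G(N;a',b)|\qquad\text{for }(a,b),(a',b)\in U. \tag{8}$$

Each choice of $G$, splitting, $U$ and $n$ defines a *piece*: the set of $(N,\omega)\in\Theta_n\times U$ such that $G(N;\omega)=0$ and $N$ satisfies (8). There are countably many pieces, and they cover all pairs considered in Step 2. For two points $(N,a,b)$ and $(N',a',b')$ of one piece, Step 1 gives

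$$|a-a'|\le n\,|G(N';a',b')-G(N;a',b)|\lesssim\|N-N'\|^{1/(2\kappa)}+|b-b'|. \tag{9}$$

Fix one piece for each $j=2,\dots,m$, and let $\epsilon>0$ be small. Cover the range of $N$ by $O(\epsilon^{-2\kappa p^2})$ cubes of side $\epsilon^{2\kappa}$. Cover the range of each $b_j$ by $O(\epsilon^{-(p-1)})$ cubes of side $\epsilon$. By (9), each combination of cubes confines $(t_2,\dots,t_m)$ to a set of diameter $O(\epsilon)$. The corresponding part of $\mathcal N$ has outer measure

$$O\big(\epsilon^{\,p(m-1)-(p-1)(m-1)-2\kappa p^2}\big)=O\big(\epsilon^{\,m-1-2\kappa p^2}\big).$$

Let $\epsilon\to0$ and take the countable union over the choices of pieces. ∎

### B.2 Persistent competitors

At a Gaussian node $k$ we have $\beta_k=1$, because $e_k$ is not constant. Such a node is unconfounded if and only if $\beta=\delta_k$. Indeed, the conditional law of $e_l$ given $e_k=y$ is a fixed law translated by $\beta_ly$, so independence forces $\beta_l=0$ for $l\ne k$. The converse is immediate.

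**Lemma 5.** *Let $N$ be persistent. If no node is both Gaussian and confounded, then $N$ is monomial. If no node is Gaussian, then also $h_N\equiv1$.*

*Proof.* We drop the index $N$. For $t$ in an open ball $T$,

$$\rho_{u(t)}=a(t)\,h\,r_t. \tag{10}$$

Evaluating at $z=0$ shows that $a$ is smooth and positive.

**Step 1: $\log h$ is quadratic.** Up to a positive factor depending on $u$, the function $\rho_u(z)$ equals

$$\int\exp\Big(-\sum_k\frac{(N^{-1}(z-y))_k^2}{2u_k}\Big)g(y)\,dy .$$

This integral is entire in $z\in\mathbb C^p$, of order at most two, and it is analytic in $u\in(0,\infty)^p$. For fixed complex $z$ and $u=\tau\mathbf 1$, it tends to one as $\tau\to\infty$ by dominated convergence. So $\rho_u(z)\ne0$ for a dense open set of $u$. The same holds for $r_t(z)$ as a function of $t$.

By (10), the meromorphic function $\rho_{u(t)}/(a(t)r_t)$ does not depend on $t$. Since $u(\cdot)$ is a diffeomorphism, for each $z\in\mathbb C^p$ some $t\in T$ makes both numerator and denominator nonzero at $z$. Hence $h$ extends to an entire function without zeros.

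We use two standard facts in one complex variable [18]. An entire quotient of entire functions of order at most two has order at most two. A zero-free entire function of order at most two is the exponential of a polynomial of degree at most two. Applied on every complex line through the origin, they show that the Taylor series of $\log h$ stops at degree two. So

$$h(z)\propto\exp(-z^TSz/2+b^Tz)$$

with $S$ real symmetric and $b$ real.

**Step 2: $S$ acts only on a Gaussian part of $e$.** Let $n$ be the $k$-th column of $N$, put $v=Sn$, and suppose that $v\ne0$. Regard $t$ as a function of $u$ and differentiate (10) in $u_k$. The heat equation $\partial_{u_k}\rho_u=\frac12(n^T\nabla)^2\rho_u$ gives

$$(n^T\nabla-v^Tz+n^Tb)^2\,r_t=\Big(\sum_l\frac{\partial t_l}{\partial u_k}\,\partial_l^2+2\,\partial_{u_k}\log a\Big)r_t .$$

Let $\psi=\hat f$, so that $\hat r_t(\xi)=\psi(\xi)e^{-\xi^TD_t\xi/2}$. Take Fourier transforms and remove the Gaussian factor. In the sense of distributions,

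$$(\partial_v-n^T\xi-i\,n^Tb-v^TD_t\xi)^2\,\psi=Q_t\,\psi,$$

where $Q_t$ is a polynomial of degree at most two. Subtract the equations for two points of $T$ that differ by a nonzero multiple of $\mathbf 1$. The second derivatives cancel, leaving

$$(v^T\xi)\,\partial_v\psi=Q\,\psi,\qquad \deg Q\le2 .$$

Write $Q=(v^T\xi)P+R$, with $P$ affine and $R$ a polynomial that is constant in the direction $v$. Off the hyperplane $v^T\xi=0$, we have $\partial_v\psi=(P+R/v^T\xi)\psi$. The right side is continuous there, so this equation holds classically along lines.

Near zero, $\psi$ has a continuous logarithm. For small $\xi\perp v$ and small $\lambda>0$, the $\lambda$-derivative of $\log\psi(\xi+\lambda v)$ is $R(\xi)/(\lambda|v|^2)+O(1)$. Boundedness as $\lambda\downarrow0$ forces $R(\xi)=0$. Hence $R\equiv0$.

Now write $P(\xi)=P(0)-w^T\xi$. Integrate $\partial_v\psi=P\psi$ along lines, using continuity at the hyperplane. This gives

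$$\psi(\xi+\lambda v)=\psi(\xi)\,\psi(\lambda v)\,e^{-\lambda w^T\xi},\qquad \psi(\lambda v)=e^{\lambda P(0)-\lambda^2w^Tv/2}.$$

The vector $w$ is real, because $\psi(-\xi)=\overline{\psi(\xi)}$.

The vectors $v$ obtained in this way span $\mathcal V=\operatorname{range}(S)$. Iterate the last identity over a basis chosen from them. We find that $\psi$ restricted to $\mathcal V$ is the exponential of a quadratic, and that there is a linear map $W:\mathcal V\to\mathbb R^p$ with

$$\psi(\xi+v)=\psi(\xi)\psi(v)\,e^{-\xi^TWv}\qquad(\xi\in\mathbb R^p,\ v\in\mathcal V). \tag{11}$$

So the variables $v^Te$, $v\in\mathcal V$, are jointly normal with variances $v^TWv$. These variances are positive for $v\ne0$, since $e$ has a density. Therefore $\mathbb R^p=\mathcal V\oplus(W\mathcal V)^\perp$. Let $\Pi$ be the projection onto the first summand along the second, and put $e^G=\Pi^Te$ and $e^*=e-e^G$. By (11),

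$$e^G\sim N(\mu,\Gamma)\ \text{ is independent of } e^*,\qquad Se^*=0, \tag{12}$$

for some $\mu$ and some positive semidefinite $\Gamma$. If $S=0$, this holds with $e^G=0$.

**Step 3: the columns of $N$.** By (12), $h(e^*+y)=\exp(b^Te^*)h(y)$. Thus $h\,r_t$ is the convolution of a measure that does not depend on $t$ with the function $h(y)\varphi_{\Gamma+D_t}(y-\mu)$. Both factors have finite mass, because $h\,r_t$ does. The second is therefore proportional to a normal density, with covariance and mean

$$\Sigma_t=\big((\Gamma+D_t)^{-1}+S\big)^{-1},\qquad \mu+\Sigma_t(b-S\mu).$$

Comparing Fourier transforms near zero in (10) shows that

$$\Sigma_t-N\operatorname{diag}(u(t))N^T\quad\text{and}\quad\Sigma_t(b-S\mu)\quad\text{are constant on }T. \tag{13}$$

Put $L_t=\Sigma_t(\Gamma+D_t)^{-1}=(I+\Gamma S+D_tS)^{-1}$. Differentiating (13) in $t_k$ gives

$$(L_t\delta_k)(L_t\delta_k)^T=N\operatorname{diag}(\partial_{t_k}u)N^T .$$

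Hence $N^{-1}L_t\delta_k$ has exactly one nonzero entry, whose position does not depend on $t$ by continuity. So $L_t\delta_k$ is a multiple of a fixed column $n_k$ of $N$. Since $L_t$ is invertible, $n_1,\dots,n_p$ are all the columns of $N$, in some order. We obtain

$$n_k+\Gamma Sn_k+D_tSn_k\in\mathbb R\,\delta_k\qquad(t\in T).$$

Differentiating in $t_l$ for $l\ne k$ shows that $(Sn_k)_l=0$. So there are numbers $\lambda_k$ with

$$Sn_k=\lambda_k\delta_k,\qquad n_k+\lambda_k\Gamma\delta_k\in\mathbb R\,\delta_k. \tag{14}$$

If $\lambda_k=0$, then $n_k\in\mathbb R\delta_k$. If $\lambda_k\ne0$, then $\delta_k\in\mathcal V$ and $e_k=e^G_k$. By (12), node $k$ is then Gaussian with $\beta=\Gamma\delta_k/\Gamma_{kk}$. If it is not confounded, then $\beta=\delta_k$, and (14) again gives $n_k\in\mathbb R\delta_k$. This proves the first claim.

If no node is Gaussian, all $\lambda_k$ vanish, so $S=0$. Then (13) says that $D_tb$ is constant on $T$, so $b=0$. Thus $h$ is constant. It equals one because $hf$ is a probability density. ∎

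### B.3 Completion of the proof

**"If".** Let $(t_2,\dots,t_m)\notin\mathcal N$, and take any equivalent model satisfying (A)–(E). Put $N=M\tilde D_1^{1/2}$ and $u_{jk}=\tilde t_{jk}/\tilde t_{1k}$. By Lemma 2 and (E), we have $N\in\Theta$ and $(t_j,u_j)\in\mathcal M_N$ for all $j\ge2$. By the definition of $\mathcal N$, the matrix $N$ is persistent.

Under the hypothesis of (i), Lemma 5 shows that $M$ is monomial, and Lemma 2 gives $\tilde B=B$. Under the hypothesis of (ii), we also have $h\equiv1$. Then $\tilde f=f$, $\tilde s\propto s$ and $\tilde t_j=t_j$. The set $\mathcal N$ is null by Lemma 4, and it does not depend on $B$ or $s$.

**"Only if".** Let node $k$ be Gaussian. Write $e=e^*+\beta e_k$, where $e_k\sim N(\mu,\sigma^2)$ is independent of $e^*$. For $\lambda<1/(\sigma^2+\max_jt_{jk})$, put

$$h(z)=\exp\big(\lambda(z_k-\mu)^2/2\big),\qquad \tilde\sigma^2=\frac{\sigma^2}{1-\lambda\sigma^2},\qquad \gamma=\lambda\tilde\sigma^2 .$$

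Weighting by $h(e+c)$ affects only the pair $(x,y)=(e_k-\mu,c_k)$, where $c$ is the shift in environment $j\ge1$. We have

$$\frac{x^2}{\sigma^2}+\frac{y^2}{t_{jk}}-\lambda(x+y)^2=\frac{(x-\gamma y)^2}{\tilde\sigma^2}+\frac{y^2}{\tau_{jk}},\qquad \frac1{\tau_{jk}}=\frac1{t_{jk}}-\frac{\lambda}{1-\lambda\sigma^2}>0 .$$

Put $\tau_{jl}=t_{jl}$ for $l\ne k$. The weighted law of $z=e+c$ is then the law of

$$e^*+\beta(\mu+\tilde\sigma Y)+M\tilde c,\qquad M=I+\gamma\beta\delta_k^T,$$

where $e^*$, $Y\sim N(0,1)$ and $\tilde c\sim N(0,\operatorname{diag}(\tau_j))$ are independent. For $j=0$ the same holds with $\tilde c=0$. Neither $\tilde\sigma$ nor $M$ depends on $j$.

For small $\lambda>0$, Lemma 3 gives an equivalent model in which $\tilde s/s$ is not constant. If node $k$ is also confounded, then $\beta\ne\delta_k$. In that case $M$ is not diagonal and $\tilde B\ne B$. ∎

## C Four environments: proof of Theorem 2

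Take an equivalent model and use the notation of Lemma 2. Put $K_j=D_j^{-1}$ and $\tilde K_j=C_j^{-1}$. The matrices $M^T\tilde K_jM$ are diagonal. We use the following fact from [1].

$(*)$ *Assume (4). If $M'$ is invertible and $M'^T(K_j-K_1)M'$ is diagonal for $j=2,3$, then $M'$ is monomial.*

To see this, let $n$ be a column of $M'$. Both vectors $(K_j-K_1)n$ are orthogonal to the other $p-1$ columns, so they are collinear. Two nonzero entries of $n$ would contradict (4).

### C.1 Bounded and rough errors

Define the entire functions

$$F_j(z)=\int e^{z^TK_jy-y^TK_jy/2}f(y)\,dy,$$

and define $\tilde F_j$ in the same way from $\tilde K_j$ and $g$. Then $r_{t_j}(z)\propto e^{-z^TK_jz/2}F_j(z)$. Eliminating $h$ between two environments $j,l\ge1$ in (5) gives a constant $a>0$ such that, for all $z\in\mathbb C^p$,

$$\tilde F_l(z)F_j(z)=a\,e^{z^TEz/2}\,\tilde F_j(z)F_l(z),\qquad E=(\tilde K_l-K_l)-(\tilde K_j-K_j). \tag{15}$$

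It suffices to prove that $E=0$ for all $j,l$. Then $K_j-K_1=\tilde K_j-\tilde K_1$, so $M$ is monomial by $(*)$, and Lemma 2 applies.

If $e$ is bounded, then $f$ and $g=hf$ have bounded support. For real $z$, the logarithms of the four integrals in (15) are $O(1+|z|)$. Hence $E=0$.

Now let $f$ be rough. We read off the Gaussian factor from high frequencies, as is done for an unknown noise level in deconvolution [19]. Suppose that $E\ne0$. After exchanging $j$ and $l$ if necessary, $\xi_0^TE\xi_0>0$ for some $\xi_0$. Put $H(\xi)=F_j(i\xi)$ and $\tilde H(\xi)=\tilde F_l(i\xi)$.

Completing the square gives $|F_j(x+i\xi)|\le e^{x^TK_jx/2}$, and likewise for the other three functions. So there is $c_1$ with

$$|H(\xi)|,\ |\tilde H(\xi)|\le e^{c_1|\operatorname{Im}\xi|^2}\qquad(\xi\in\mathbb C^p).$$

Let $U$ be the real ball of radius $\epsilon$ around $\xi_0$. By (15), there is $c_2>0$ such that, for all small $\epsilon$,

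$$|H\tilde H|\le a\,e^{-c_2R^2}\quad\text{on }RU. \tag{16}$$

We next show that neither factor is small on all of $RU$. Up to an invertible linear change of argument, each of $H$ and $\tilde H$ is the Fourier transform of an integrable function $G$ that is a smooth positive multiple of $f$. Hence $\chi f=\chi_1G$ for some $\chi_1\in C_c^\infty$, and $\widehat{\chi f}$ is the convolution of $\hat G$ with a Schwartz function. For concentric balls $U''\subsetneq U'$ and every $d'$, this gives

$$\sup_{RU''}|\widehat{\chi f}|\lesssim\sup_{RU'}|\hat G|+R^{-d'}.$$

By roughness, there is $d$ such that for all large $R$ some $\xi_1,\xi_2\in RU$ satisfy $|H(\xi_1)|\ge R^{-d}$ and $|\tilde H(\xi_2)|\ge R^{-d}$.

For complex $\tau$, let

$$\alpha(\tau)=\log|H(\xi_1+\tau(\xi_2-\xi_1))|-64c_1\epsilon^2R^2,$$

and define $\tilde\alpha$ in the same way from $\tilde H$. Both functions are subharmonic, and both are nonpositive for $|\tau|\le4$.

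Let $J=[1/3,2/3]$. Let $\omega_0$ and $\omega_1$ be the harmonic measures of the domain $\{|\tau|<4\}\setminus J$ at the points $0$ and $1$. Then $\omega_0(J)>0$. By Harnack's inequality, $\omega_1\ge\theta\omega_0$ for an absolute constant $\theta\in(0,1]$. Subharmonicity, nonpositivity and (16) give

$$-2d\log R-128c_1\epsilon^2R^2\le\alpha(0)+\tilde\alpha(1)\le\theta\int_J(\alpha+\tilde\alpha)\,d\omega_0\le\theta\,\omega_0(J)\,(\log a-c_2R^2).$$

Choose $\epsilon$ with $128c_1\epsilon^2<\theta\omega_0(J)c_2$ and let $R\to\infty$. This is a contradiction, so $E=0$.

**Proof of the Remark.** If the shifts have means $\mu_j$, replace $y$ by $y+\mu_j$ in the exponent defining $F_j$, and treat $\tilde F_j$ in the same way. Identity (15) and the upper bounds are unchanged. The functions $H$ and $\tilde H$ keep their form up to factors of modulus one on $\mathbb R^p$.

If $s$ may vanish, define $h$ by the case $j=1$ of (5). Then $g\propto hf$ on $\{s>0\}$, which suffices for $\chi f=\chi_1G$. The other relations in (5) extend from this set to $\mathbb R^p$ by analyticity.

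### C.2 Independent normal errors

After a translation, $f=\varphi_\Sigma$ with $\Sigma$ diagonal. For positive definite $X$ and $C$, the ratio $\varphi_{X+C}/\varphi_X$ is proportional to $\exp\big(z^T(X+XC^{-1}X)^{-1}z/2\big)$. Consider the equation

$$\tilde\Sigma+\tilde\Sigma\tilde K_j\tilde\Sigma=\Sigma+\Sigma K_j\Sigma. \tag{17}$$

For $j=1$ it has a positive definite solution $\tilde\Sigma$. Indeed, with $Y=C_1^{-1/2}\tilde\Sigma C_1^{-1/2}$, it asks for $Y+Y^2$ to equal a given positive definite matrix. Both $g$ and $\varphi_{\tilde\Sigma}$ then solve (3) with $\ell=f/r_{t_1}$ and $V=C_1$. So $g=\varphi_{\tilde\Sigma}$ by Proposition 1, and (5) gives (17) for every $j\ge1$.

Put $M'=\Sigma\tilde\Sigma^{-1}M$. By (17),

$$M^T\tilde K_jM=M'^T\big(K_j+\Sigma^{-1}(\Sigma-\tilde\Sigma)\Sigma^{-1}\big)M' .$$

The left side is diagonal. Taking differences and using $(*)$ shows that $M'$ is monomial. The display then shows that $\tilde\Sigma$ is diagonal, so $M$ is monomial. This completes the proof of (i).

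### C.3 Three environments do not suffice

Let $m=2$ and $e\sim N(0,I)$. Suppose first that $t_{2k}/t_{1k}=t_{2l}/t_{1l}$ for some $k\ne l$. Let $O$ be a small nontrivial rotation of the $(k,l)$-plane, and put $M=D_1^{1/2}OD_1^{-1/2}$. Then $MD_jM^T=D_j$ for $j=1,2$, and Lemma 3 with $h=1$ gives $\tilde B\ne B$.

Suppose now that the ratios are distinct. Put $v=\delta_1+\delta_2$ and $h(z)=\exp(\lambda(v^Tz)^2/2)$ for small $\lambda>0$. With $D_0=0$, the weighted laws are centred normal with covariances

$$\Sigma_j=\big((I+D_j)^{-1}-\lambda vv^T\big)^{-1}.$$

As $\lambda\to0$, we have $C_j:=\Sigma_j-\Sigma_0\to D_j$. The eigenvalues of $C_2C_1^{-1}$ are therefore real and simple, and its eigenvector matrix $M$ can be chosen to tend to $I$. Write $C_2C_1^{-1}=M\Lambda M^{-1}$. Both $M^{-1}C_1M^{-T}$ and $\Lambda M^{-1}C_1M^{-T}=M^{-1}C_2M^{-T}$ are symmetric, so both are diagonal. Finally,

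$$(C_1)_{12}=\lambda\big((1+t_{11})(1+t_{12})-1\big)+O(\lambda^2)\ne0 .$$

So $M$ is not diagonal, and Lemma 3 gives an equivalent model with $\tilde B\ne B$. ∎

## D Consistency: proof of Proposition 2

The true model belongs to the class. By the Glivenko–Cantelli theorem, the fitted distribution functions therefore converge almost surely to the true ones. Fix such an outcome.

Every subsequence of fitted models has a further subsequence along which $(\hat B,\hat t_1,\dots,\hat t_m)$ converges, the error densities converge in $L^1$, and the selection functions converge weak-$*$ in $L^\infty$. The unselected densities then converge in $L^1$. Hence their integrals against the selection functions converge on every Borel set. The acceptance rates are bounded below, so the limit reproduces $q_0,\dots,q_m$. Its selection function is positive almost everywhere, because $q_1$ is.

The limit is thus an equivalent model in the class, and its connectivity matrix is $B$. ∎
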